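\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[noadjust]{cite}

\definecolor{headblue}{RGB}{0,131,204}
\newcommand{\hd}[1]{\textbf{\textcolor{headblue}{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fh}{\mathbf{h}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fG}{\mathbf{G}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\bG}{\mathcal{G}_{\fh}}
\newcommand{\CI}{\mathbb{C}_{\rm I}}
\newcommand{\Pm}{P_{\rm max}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Identification for ISI Gaussian Channels:\\ A Short Proof via Binary Expansions}
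\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salariseddigh and Deppe proved that the deterministic identification capacity of a peak-constrained Gaussian channel with $n^{\kappa}$ taps of inter-symbol interference (ISI), $\kappa\in[0,1/2)$, lies between $(1-2\kappa)/4$ and $1+\kappa$ in the scale $2^{(n\log n)R}$. The taps are assumed bounded and the frequency response bounded away from zero, both uniformly in the codeword length $n$. We give a short, self-contained proof. Under the same assumptions it yields the better bounds $1/2$ and $1/2+\kappa$ for every $\kappa\geq0$, and the exact value $1/2$ if the sum of the tap magnitudes is also bounded in $n$. The codewords are binary expansions whose digit vectors lie in one binary code and have a common Gram matrix.
\end{abstract}

\section{Introduction}

In identification \cite{AD89}, the receiver has one message in mind and must decide only whether that message was sent. Over Gaussian channels, deterministic encoders support about $2^{(n\log n)R}$ messages in $n$ channel uses \cite{SPBD}. Salariseddigh and Deppe \cite[Th.~1]{SD26} extended this to the discrete-time Gaussian channel with ISI (DTGC-ISI), denoted $\bG$. For peak-constrained inputs, $n^{\kappa}$ bounded taps and a frequency response bounded away from zero, they showed that the capacity satisfies
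\begin{equation}
\label{Eq.Source}
\frac{1-2\kappa}{4}\leq\CI(\bG)\leq1+\kappa,\qquad\kappa\in[0,1/2).
\end{equation}
Their proof uses sphere packings, packing-density bounds and Stirling's formula. Its distance decoder produces a cross term that grows with the number of taps, which is the reason for the restriction $\kappa<1/2$.

More is known without ISI. Concatenated Reed--Solomon codes attain the rate $1/4$ \cite{VDB24}. The galaxy codes of \cite{Galaxy} reach $3/8$ by arranging the codewords in layers and testing one projection per layer. Colomer, Deppe, Boche and Winter \cite{CDBW1} refined this idea and showed that the capacity under an average power constraint is $1/2$. They nest spherical codes in successive orthogonal complements and bound the effect of the inner layers on the outer projections. In \cite{CDBW2} they move this code into a cube, as a peak constraint requires, by a random rotation and an expurgation. Huffmann and Boche \cite{HB26} obtain the capacity $1/2$ for additive Gaussian noise with memory and $p$-norm constraints, using results from lattice theory. A simplified scheme for Gaussian channels appears in \cite{EW26}.\footnote{We have seen only the concluding section of \cite{HB26} and the title of \cite{EW26}, and so cannot compare their constructions with ours in detail.}

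Equalization turns $\bG$ into an additive-noise channel, so these works open a second route to the lower bound in \eqref{Eq.Source}, and we claim no priority for the value $1/2$. Our contribution is a proof that needs no sphere packings, spherical codes, lattices or volume estimates:
\begin{itemize}[leftmargin=0mm]
\item[] \hd{Codebook:} A greedy binary code and one use of the pigeonhole principle give the codewords. The peak constraint holds automatically, and the separation of the codewords follows by summing a geometric series.
\item[] \hd{Error Analysis:} One Chebyshev bound for a linear statistic controls both error types. The number of taps does not enter.
\item[] \hd{Capacity Bounds:} The converse counts the cells of a grid. Under the assumptions of \eqref{Eq.Source}, and for all $\kappa\geq0$, we obtain $1/2\leq\CI(\bG)\leq1/2+\kappa$.
\end{itemize}

Several ingredients are borrowed. Testing one projection per layer is the idea of \cite{Galaxy,CDBW1}. Coding each binary digit of an amplitude separately is multilevel coding \cite{IH77}, and the greedy code is Gilbert's \cite{Gil52}. Fixing a quadratic statistic by the pigeonhole principle goes back to Behrend \cite{Beh46}. The use of Parseval's identity and the plan of the converse (separate, then count) are as in \cite{SD26}, and the upper bound $1/2$ without ISI is known; see \cite{CDBW1,HB26}. The step that we have not seen elsewhere is Lemma~\ref{Lem.Sep}: once the Gram matrix is fixed, ordinary binary digits can serve as the layers.

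\textbf{Notations:} We write $[\![M]\!]=\{1,\ldots,M\}$ and $\log=\log_2$. Vectors are columns, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\|\fh\|_1=\sum_k|h_k|$. The symbol $\preceq$ denotes the positive semidefinite order.

\section{System Model and Coding Preliminaries}

We use the model and the definitions of \cite{SD26}.

\subsection{Discrete-Time Gaussian Channel with ISI}

The channel $\bG$ is specified by a real channel impulse response (CIR) $\fh=(h_k)_{k=0}^{K-1}$, which may depend on $n$, and by constants $\Pm,\sigma_Z>0$. An input $\fx\in[-\Pm,\Pm]^n$, extended by zeros outside $[\![n]\!]$, produces the $\bar n=n+K-1$ outputs
\begin{equation}
Y_t=\sum_{k=0}^{K-1}h_kx_{t-k}+Z_t,\qquad t\in[\![\bar n]\!],
\end{equation}
where the $Z_t$ are independent $\mathcal N(0,\sigma_Z^2)$ variables. In matrix form, $\fY=\fH\fx+\fZ$ with $\fH$ the $\bar n\times n$ convolution matrix. The frequency response is $H(\omega)=\sum_kh_ke^{-\mathrm{i}\omega k}$.

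\subsection{Identification Coding}

\begin{definition}[DTGC-ISI Code]
An $(n,M,K,e_1,e_2)$-code consists of codewords $\fc_i\in[-\Pm,\Pm]^n$ and measurable, possibly overlapping, decoding regions $\mathsf D_i\subseteq\mathbb R^{\bar n}$, $i\in[\![M]\!]$. Its type I and type II error probabilities must satisfy
\begin{align*}
P_{e,1}(i)&=\Pr(\fH\fc_i+\fZ\notin\mathsf D_i)\leq e_1&&\text{for all }i,\\
P_{e,2}(i,j)&=\Pr(\fH\fc_i+\fZ\in\mathsf D_j)\leq e_2&&\text{for all }i\neq j.
\end{align*}
\end{definition}

\begin{definition}[DTGC-ISI Capacity]
The capacity $\CI(\bG)$ is the supremum of the achievable rates. Here $R>0$ is achievable if, given any $e_1,e_2>0$, there are $(n,M,K,e_1,e_2)$-codes with $M\geq2^{(n\log n)R}$ for all large $n$.
\end{definition}

\section{Identification Capacity of the DTGC-ISI}

\subsection{Main Results}

We consider two conditions on the CIR, in which $L$ and $\mu$ are positive constants independent of $n$.
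\begin{itemize}[leftmargin=*]
\item \hd{C1 (Bounded Taps):} $|h_k|\leq L$ for all $k$.
\item \hd{C2 (Frequency Spectrum):} $|H(\omega)|\geq\mu$ for all $\omega$.
\end{itemize}
In \cite{SD26}, the first condition is phrased as absolute summability and is used through its consequence $|h_k|\leq L$. We assume only this consequence. The constant $\mu$ is written there as $\sqrt{2\pi}H_{\rm min}$.

\begin{theorem}
\label{Th.Main}
Let $\bG$ satisfy \textbf{C1} and \textbf{C2}, and let $K=\mathcal O(n^{\kappa})$ for some $\kappa\geq0$. Then
\begin{equation}
\frac12\leq\CI(\bG)\leq\frac12+\kappa.
\end{equation}
In particular, \eqref{Eq.Source} holds. If in addition $\|\fh\|_1$ is bounded in $n$, then $\CI(\bG)=1/2$.
\end{theorem}
\begin{proof}
Subsection~\ref{Subsec.Ach} derives the lower bound from \textbf{C2}. Subsection~\ref{Subsec.Conv} derives both upper bounds.
\end{proof}

\begin{remark}
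The last assertion covers the following cases, provided that \textbf{C1} and \textbf{C2} hold.
\begin{itemize}[leftmargin=*]
\item \hd{Constant $K\geq1$:} Here $\|\fh\|_1\leq KL$ is bounded, so the capacity is $1/2$.
\item \hd{Growing $K$:} If $\fh$ consists of the first $K$ terms of a fixed absolutely summable sequence, the capacity is again $1/2$, whatever the value of $\kappa$.
\end{itemize}
\end{remark}

\subsection{Achievability}
\label{Subsec.Ach}

Let $0<R<1/2$ and choose $\epsilon>0$ with $R<1/2-2\epsilon$. For large $n$, define a Hamming distance $d$, a number of digits $B$ and a decoding threshold $\delta_n$ by
\begin{gather*}
d=\lceil n^{1-\epsilon}\rceil,\qquad B=\lfloor(1/2-2\epsilon)\log n\rfloor,\\
\delta_n=\Pm\,d\,2^{-B}\geq\Pm\,n^{1/2+\epsilon}.
\end{gather*}

\hd{Codebook Construction:}
Let $\mathsf A\subseteq\{-1,1\}^n$ be a maximal set of words with pairwise Hamming distance at least $d$. Sort the tuples $(\fa_1,\ldots,\fa_B)\in\mathsf A^B$ into classes according to their Gram matrix $(\ip{\fa_m}{\fa_l})_{m,l\in[\![B]\!]}$, and keep a largest class. List its members as $(\fa_{i,1},\ldots,\fa_{i,B})$, $i\in[\![M]\!]$, and put
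\begin{equation}
\fc_i=\Pm\sum_{m=1}^{B}2^{-m}\fa_{i,m}.
\end{equation}
The peak constraint holds because $\sum_m2^{-m}<1$.

\hd{Rate Analysis:}
By maximality, every word in $\{-1,1\}^n$ arises from a word of $\mathsf A$ by changing fewer than $d$ signs. There are at most $(n+1)^d$ such patterns of changes, so $|\mathsf A|\geq2^n(n+1)^{-d}$. An inner product of two sign vectors takes one of $n+1$ values, so there are at most $(n+1)^{B^2}$ classes. Hence $M\geq|\mathsf A|^B(n+1)^{-B^2}$, and
\begin{align*}
\log M&\geq nB-B(d+B)\log(n+1)\\
&=\big(1/2-2\epsilon-o(1)\big)\,n\log n.
\end{align*}
Thus $M\geq2^{(n\log n)R}$ for large $n$.

\begin{lemma}[Separation Along a Digit Vector]
\label{Lem.Sep}
For all $i\neq j$ there is an $l\in[\![B]\!]$ with $\ip{\fc_j-\fc_i}{\fa_{j,l}}\geq2\delta_n$.
\end{lemma}
\begin{proof}
Write $\fa_m=\fa_{j,m}$ and $\fb_m=\fa_{i,m}$. Let $l$ be the first index with $\fa_l\neq\fb_l$, and let $w\geq d$ be the number of positions in which these two words differ. Then
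\begin{align*}
\ip{\fc_j-\fc_i}{\fa_l}
&=\Pm\sum_{m=l}^{B}2^{-m}\ip{\fa_m-\fb_m}{\fa_l}\\
&\stackrel{(a)}{=}\Pm\sum_{m=l}^{B}2^{-m}\ip{\fb_m}{\fb_l-\fa_l}\\
&\stackrel{(b)}{\geq}2w\Pm\Big(2^{-l}-\sum_{m=l+1}^{B}2^{-m}\Big)\\
&=2w\Pm2^{-B}\geq2\delta_n.
\end{align*}
Step $(a)$ uses the common Gram matrix: $\ip{\fa_m}{\fa_l}=\ip{\fb_m}{\fb_l}$. For $(b)$, note that $\fb_l-\fa_l$ agrees with $2\fb_l$ in $w$ positions and vanishes elsewhere. Its inner product with $\fb_l$ is therefore $2w$, and its inner product with any sign vector is at least $-2w$.
\end{proof}

\hd{Encoding:} Message $i$ is sent as $\fc_i$.

\hd{Decoding:}
For $\fx\in\mathbb R^n$ let $X(\omega)=\sum_tx_te^{-\mathrm{i}\omega t}$. Since $\fH\fx$ is the full convolution of $\fh$ and $\fx$, Parseval's identity and \textbf{C2} give
\begin{equation*}
\|\fH\fx\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|H(\omega)X(\omega)|^2\,d\omega\geq\mu^2\|\fx\|^2,
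\end{equation*}
that is, $\fH^T\fH\succeq\mu^2\fI$. The receiver applies the zero-forcing equalizer $\fG=(\fH^T\fH)^{-1}\fH^T$ and accepts message $j$ on
\begin{equation*}
\mathsf D_j=\big\{\fy:\ |\ip{\fc_j-\fG\fy}{\fa_{j,l}}|<\delta_n\text{ for all }l\in[\![B]\!]\big\}.
\end{equation*}
If $i$ is sent, then $\fG\fY=\fc_i+\fW$, where $\fW=\fG\fZ$ has mean zero and covariance $\sigma_Z^2(\fH^T\fH)^{-1}\preceq\sigma_Z^2\mu^{-2}\fI$. By Chebyshev's inequality, every fixed $\fa\in\{-1,1\}^n$ satisfies
\begin{equation}
\label{Eq.Cheb}
\Pr\big(|\ip{\fW}{\fa}|\geq\delta_n\big)\leq\frac{\sigma_Z^2\,n}{\mu^2\delta_n^2}\leq\frac{\sigma_Z^2\,n^{-2\epsilon}}{\mu^2\Pm^2}\triangleq\eta_n.
\end{equation}

\hd{Type I:}
The sent message $i$ is rejected only if $|\ip{\fW}{\fa_{i,l}}|\geq\delta_n$ for some $l$. By \eqref{Eq.Cheb} and the union bound, $P_{e,1}(i)\leq B\eta_n$.

\hd{Type II:}
Let $j\neq i$ and take $l$ from Lemma~\ref{Lem.Sep}. Then
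\begin{equation*}
\ip{\fc_j-\fG\fY}{\fa_{j,l}}\geq2\delta_n-\ip{\fW}{\fa_{j,l}},
\end{equation*}
so $j$ is accepted only if $\ip{\fW}{\fa_{j,l}}>\delta_n$. By \eqref{Eq.Cheb}, $P_{e,2}(i,j)\leq\eta_n$.

Both bounds are $\mathcal O(n^{-2\epsilon}\log n)$, uniformly in $i$ and $j$. Hence $R$ is achievable, and $\CI(\bG)\geq1/2$.

\subsection{Upper Bound (Converse Proof)}
\label{Subsec.Conv}

Consider any code with $e_1=e_2=1/4$.

\begin{lemma}[Separation of the Outputs]
\label{Lem.Conv}
For all $i\neq j$, the distance $\Delta=\|\fH\fc_i-\fH\fc_j\|$ exceeds $\sigma_Z$.
\end{lemma}
\begin{proof}
Let $f_i$ be the density of $\fH\fc_i+\fZ$. The error constraints give $\int_{\mathsf D_i}(f_i-f_j)\geq1/2$, so $\Delta>0$. We have $f_i>f_j$ exactly on the half-space $\mathsf E$ of points closer to $\fH\fc_i$ than to $\fH\fc_j$. Projecting the noise onto the normal of $\mathsf E$ gives $\int_{\mathsf E}f_i=\Pr(Z_1<\Delta/2)$ and $\int_{\mathsf E}f_j=\Pr(Z_1<-\Delta/2)$. Therefore
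\begin{equation*}
\frac12\leq\int_{\mathsf E}(f_i-f_j)=\Pr\Big(|Z_1|<\frac{\Delta}{2}\Big)\leq\frac{\Delta}{\sigma_Z\sqrt{2\pi}},
\end{equation*}
and the claim follows from $\sqrt{2\pi}>2$.
\end{proof}

Partition the input cube $[-\Pm,\Pm]^n$ into $N^n$ equal cubic cells, where
\begin{equation*}
N=\big\lceil2\Pm\|\fh\|_1\sqrt n/\sigma_Z\big\rceil.
\end{equation*}
Each cell has diameter at most $\sigma_Z/\|\fh\|_1$. Also $\|\fH\fx\|\leq\|\fh\|_1\|\fx\|$, because $\fH\fx$ is a sum of shifts of $\fx$ with weights $h_k$. By Lemma~\ref{Lem.Conv}, no cell contains two codewords. Hence $M\leq N^n$, that is,
\begin{equation}
\frac{\log M}{n\log n}\leq\frac{\log N}{\log n}.
\end{equation}
Under \textbf{C1} we have $\|\fh\|_1\leq KL$, so $N=\mathcal O(n^{1/2+\kappa})$ and $\CI(\bG)\leq1/2+\kappa$. If $\|\fh\|_1$ is bounded, then $N=\mathcal O(n^{1/2})$ and $\CI(\bG)\leq1/2$. Theorem~\ref{Th.Main} is proved.

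\section{Conclusions and Outlook}

Binary expansions with a common Gram matrix achieve every rate below $1/2$ on the peak-constrained DTGC-ISI under \textbf{C2}. Together with a count of grid cells, this proves and sharpens \eqref{Eq.Source}. The achievability proof uses only the first two moments of the noise, so it applies unchanged to any additive zero-mean noise with covariance $\preceq\sigma_Z^2\fI$. Two questions are not settled here: achievability for channels with spectral nulls, and the exact capacity when $\|\fh\|_1$ grows polynomially in $n$.

\begin{thebibliography}{99}

\bibitem{AD89}
R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{SPBD}
M.~J. Salariseddigh, U.~Pereg, H.~Boche, and C.~Deppe, ``Deterministic identification over fading channels,'' arXiv:2010.10010, 2020.

\bibitem{SD26}
M.~J. Salariseddigh and C.~Deppe, ``Identification for ISI Gaussian channels,'' arXiv:2603.14246, 2026.

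\bibitem{VDB24}
I.~Vorobyev, C.~Deppe, and H.~Boche, ``Deterministic identification codes for fading channels,'' arXiv:2404.02723, 2024.

\bibitem{Galaxy}
H.~Boche, C.~Deppe, S.~Mahmoodi, and G.~Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025.

\bibitem{CDBW1}
P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.

\bibitem{CDBW2}
P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.

\bibitem{HB26}
J.~E.~W. Huffmann and H.~Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.

\bibitem{EW26}
A.~Winter and coauthors, ``Simplified achievability scheme for deterministic identification over Gaussian channels,'' in \emph{Proc. 31st European Wireless Conf.}, 2026, as cited in arXiv:2610.12413.

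\bibitem{IH77}
H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~3, pp.~371--377, 1977.

\bibitem{Gil52}
E.~N. Gilbert, ``A comparison of signalling alphabets,'' \emph{Bell Syst. Tech. J.}, vol.~31, no.~3, pp.~504--522, 1952.

\bibitem{Beh46}
F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~32, no.~12, pp.~331--332, 1946.

\end{thebibliography}

\end{document}
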